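# The Round–Communication Tradeoff of Instant-Runoff Voting in Large Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

The winner of Instant-Runoff Voting (IRV) with $n$ voters and $m$ candidates can be elicited with $O(n(\log m)^2)$ bits, and de Panafieu, Durand and Lang [2026] proved this optimal. The known protocol, however, takes up to $m-1$ rounds of interaction. We determine the worst-case cost of using fewer rounds, when $n$ is sufficiently large relative to $m$. For every $r\le m/(\log m)^3$, the $r$-round communication complexity of IRV is $\Theta(nm\log(m/r))$, for both deterministic and bounded-error randomized protocols. In particular, $m^{0.99}$ rounds save only a constant factor over collecting full rankings. We also show that a deterministic protocol with polylogarithmically many bits per voter needs $\Omega(m/\log\log m)$ rounds. Both results extend to the Single Transferable Vote (STV) with the Droop quota and a fixed number of seats.

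## 1 Introduction

An elicitation protocol makes two demands on voters. They must supply information, and they must be available whenever a new question is ready. Communication complexity measures the first demand. The second is measured by the number of *rounds*, and in a large election it is often the more serious one.

Instant-Runoff Voting shows the tension between the two. Collecting full rankings takes one round and $\Theta(m\log m)$ bits per voter. The protocol of Conitzer and Sandholm [2005] asks a voter for a new choice only when her current one is eliminated. It takes $O((\log m)^2)$ bits per voter on average, but one round per elimination. De Panafieu, Durand and Lang [2026] showed that its communication is optimal. They also observed that it needs voters to stay connected or to return on request, which is unrealistic for large political elections.

This raises the question of whether a moderate amount of interaction recovers most of the saving. There are reasons to expect so. A typical ballot is transferred only $O(\log m)$ times, so one could ask each voter for a few choices in advance and perform many eliminations per round.

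We show that in the worst case, for sufficiently large electorates, no such method works. For $r\le m/(\log m)^3$, the optimal $r$-round protocol uses
$$\Theta\big(nm\log(m/r)\big)$$
bits, even if it may be randomized and err with probability $1/3$. For any fixed $\eta>0$, IRV limited to $m^{1-\eta}$ rounds is therefore as expensive as any voting rule can be. Moreover, deterministic protocols with polylogarithmically many bits per voter can reduce the number of rounds by a factor of at most $O(\log\log m)$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the tradeoff. Section 5 treats nearly linear numbers of rounds and STV, and Section 6 discusses what remains open. One technical lemma is proved in the appendix.

## 2 Background and Related Work

### 2.1 Communication Complexity of Voting Rules

Conitzer and Sandholm [2005] determined the communication complexity of most common rules, and de Panafieu et al. [2026] settled the case of IRV. Their lower bounds use fooling sets. A fooling set also bounds protocols with unlimited interaction, so it cannot give more than $O(n(\log m)^2)$ here. Chen, Cheng and Wang [2026] study rounds and bits together, in the model that we use. They design protocols that find a candidate of low metric distortion, whereas we ask for the exact winner of a given rule.

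### 2.2 Elicitation and Sequentiality of IRV

Ayadi et al. [2019] study truncated ballots and improve the interactive protocol in practice. Halpern, Hossain and Tucker-Foltz [2024] show that the IRV winner cannot be determined from the distributions of rankings on proper subsets of candidates. Both works concern particular kinds of questions, while our lower bounds allow arbitrary ones.

Vote transfers have been used to encode computations at least since Bartholdi and Orlin [1991]. Csar et al. [2017] prove that computing the IRV winner is P-complete. This is conditional evidence that the *count* is sequential, but it does not constrain elicitation by a computationally unbounded authority.

### 2.3 Techniques

Pointer chasing is the classical source of round lower bounds [Papadimitriou and Sipser, 1984; Nisan and Wigderson, 1993]. Turning protocols into query algorithms is known as lifting [Raz and McKenzie, 1999; Göös et al., 2017]. Our lifting lemma is also close in spirit to results showing that many-player protocols for functions of a sum behave like linear sketches [Hosseini et al., 2019]. We use the linear resilient functions of Chor et al. [1985]. We also use the fact that plurality tallies on different subsets of candidates can be perturbed independently, which goes back to Falmagne [1978] and Saari [1989]. We prove each of these ingredients in the form needed.

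## 3 Framework

### 3.1 Profiles and IRV

There are $n$ voters and a set $\mathcal C$ of $m$ candidates. A *profile* assigns to each voter a ranking of $\mathcal C$, also called a ballot. The *score* of an active candidate is the number of voters who rank it first among the active candidates. IRV eliminates a candidate of lowest score until one remains. A candidate who reaches a strict majority is certain to win. Ties are broken by a fixed priority order (see Section 4.6).

### 3.2 Protocols with Few Rounds

In each *round*, the central authority assigns to every voter a map from rankings to a prefix-free set of binary words. The maps may depend on all earlier messages. The voters then answer simultaneously. A voter who is not consulted sends the empty word. After the last round the authority announces the winner. The *cost* is the worst-case total number of bits sent by the voters.

A randomized protocol is a distribution over deterministic protocols that all respect the bounds on rounds and cost. It must be correct with probability at least $2/3$ on every profile. We write $\mathsf D_r(n,m)$ and $\mathsf R_r(n,m)$ for the least cost of a deterministic and of a randomized $r$-round protocol for IRV. Thus $\mathsf R_r\le \mathsf D_r$.

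Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. A statement holds *for large electorates* if it holds for all sufficiently large $m$ and all $n\ge n_0(m)$. The implied constants in our theorems do not depend on $n$, $m$ or $r$.

## 4 Bounded-Round Communication Complexity of IRV

Section 4.1 gives the upper bound. For the lower bound, we hide a large table in the ballots and make the count follow a chain of pointers through it. Each pointer is read by transferring one small group of voters, and it names the next group to be transferred.

Section 4.2 shows that a cheap protocol learns only a small fraction of the table. Sections 4.3 and 4.4 make IRV follow the chain, using only a constant factor more voters. Section 4.5 concludes.

### 4.1 Staggered Revelation Protocol

Let $t=\lceil m/r\rceil$ and $G=\lceil\log m\rceil$, and assume $n\ge G$. If $t\ge\sqrt m$, collecting full rankings costs $O(nm\log t)$. Otherwise we use the following protocol. It consults voters in turns, so that candidates named by early voters get short codes for later ones.

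> **Protocol 1.** Split the voters into $G$ teams of size at most $2n/G$.
>
> 1. In round 1, every voter lists her top $Gt$ candidates.
> 2. In round $i\ge2$, every voter of team $i \bmod G$ extends her list until it contains her top $Gt$ active candidates, or all of them if fewer remain.
> 3. After each round, the authority performs $t$ eliminations, stopping if one candidate remains.

Fewer than $Gt$ eliminations separate any count from a voter's last update. The authority therefore always knows her top active candidate.

At the start of a round, call an active candidate *popular* if at least $n/G$ voters have named it. Each list contains at most $Gt$ active candidates, so at most $G^2t$ candidates are popular. After one flag bit, a popular candidate is named with $\lceil\log(G^2t)\rceil$ bits, and any other with $\lceil\log m\rceil$ bits.

Each voter names each candidate at most once. After round 1, a candidate is named in long form at most $3n/G$ times. The total cost is
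$$O\Big(nGt\log m+nm\log(G^2t)+\frac{nm}{G}\log m\Big)=O\big(nm\log(t\log m)\big).$$
Hence $\mathsf D_r(n,m)=O(nm\log(m/r))$ whenever $r\le m/\log m$.

### 4.2 From Protocols to Queries

**Words.** Consider $K$ groups of $g$ voters, and let $N=Kg$. Each voter holds a *word* $x\in\mathcal X=[b]^L$, and $g$ is a multiple of $|\mathcal X|$. The *deviation* of an input is the integer vector $h$ given by
$$h_u(x)=\#\{\text{voters of group }u\text{ holding }x\}-g/|\mathcal X|.$$
The input is *near-balanced* if $\|h\|_1\le\sqrt g$.

**Tables.** A *column* is a pair $\gamma=(\ell,j)\in[L]\times[b-1]$. We number the columns $1,\dots,C$ in lexicographic order. Fix one of two families of tests:
$$\varphi_{\ell,j}(x)=\mathbf 1[x_\ell\le j]\quad\text{(threshold)},\qquad\qquad \varphi_{\ell,j}(x)=\mathbf 1[x_\ell=j]\quad\text{(equality)}.$$
Put $Z_{u,\gamma}=\sum_x h_u(x)\varphi_\gamma(x)$, and $Z_{S,\gamma}=\sum_{u\in S}Z_{u,\gamma}$ for a set $S$ of groups.

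A *cell* is a pair $(u,\gamma)$, and a *table* $y$ assigns a bit to each cell. An input *encodes* $y$ if, for every nonempty $S$:

- $Z_{S,\gamma}$ is negative if $y_{u,\gamma}=1$ for some $u\in S$, and positive otherwise;
- $|Z_{S,\gamma}|$ is strictly increasing in $\gamma$.

An *$r$-round query algorithm* reads cells of $y$ in $r$ successive batches. Throughout, $\varepsilon=1/256$.

**Lemma 1.** *Fix $K$, $L$, $r$, $\delta>0$, and $b$ with $\log b\ge4/\varepsilon$. The following holds for all sufficiently large multiples $g$ of $|\mathcal X|$. Let $F$ be a Boolean function of tables. Suppose that a randomized $r$-round protocol of cost at most*
$$\tfrac{\varepsilon}{2}\,NL\log b\tag{1}$$
*outputs $F(y)$ with error at most $\delta_0$ on every near-balanced input encoding a table $y$. Then a randomized $r$-round query algorithm computes $F$ with error at most $\delta_0+\delta$, and always reads at most $\varepsilon KLb$ cells. If the protocol never errs, there is such an algorithm that is deterministic and never errs.*

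The proof is in Appendix A.

### 4.3 Running Programs with IRV

Fix a *core* $\mathcal C_0$ of at most $m/10$ candidates, and two further candidates: a *sink* $\bot$ and a *target* $z$. We write ballots only down to $\bot$, as the rest will not matter. A *core ballot* lists some core candidates and then $\bot$. For a profile $P$ of core ballots, $\mathrm{score}_P(c,D)$ is the score of $c$ once $D\subseteq\mathcal C_0$ has been eliminated.

**Programs.** A *program* specifies sets $B_0,B_1,\ldots\subseteq\mathcal C_0$. Its state is the set $D$ of eliminated core candidates, initially empty. As an arbitrary function of $D$, it either halts with an output bit or performs step $\sigma=|D|$:

- If $B_\sigma=\emptyset$, the step is *free*. It eliminates a candidate $\pi(D)\in\mathcal C_0\setminus D$ of the program's choice.
- Otherwise the step is a *contest*. It eliminates the candidate $c\in B_\sigma\setminus D$ minimizing $\mathrm{score}_P(c,D)$.

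**Regular profiles.** Let $\Delta$ be a positive integer. A *forecast* is a family of integers $f_\sigma(c)$, for $c\in\mathcal C_0$, such that $f_\sigma$ is constant on $B_\sigma$ and
$$|f_0(c)|\le m\Delta,\qquad |f_{\sigma+1}(c)-f_\sigma(c)|\le\Delta .$$
A profile $P$ is *regular* if every contest in its run has a unique loser, and every state $D$ of the run satisfies
$$|\mathrm{score}_P(c,D)-f_{|D|}(c)|\le\Delta\qquad\text{for all }c\in\mathcal C_0\setminus D.$$

**Lemma 2.** *For each $m\ge60$ there is a number $\kappa(m)$ with the following property. Fix a program, a forecast, and integers $N_0$ and $n\ge10(N_0+52m^2\Delta)+\kappa(m)$. There is a profile $P^*$ of $n-N_0$ ballots such that, for every regular profile $P$ of $N_0$ core ballots, $z$ is the IRV winner of $P+P^*$ if and only if the program outputs 1 on $P$.*

*Proof.* Among the unused candidates, choose a *trigger* $c^*$ for each core candidate $c$, and a *clock* for each step $0\le\sigma<|\mathcal C_0|$. At least $2m/3$ candidates are left, which we call *reserves*. Triggers, clocks, reserves and $z$ are the *helpers*.

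Step $\sigma$ will be simulated by eliminating the trigger of $\pi(D)$ if the step is free, then clock $\sigma$, and then a core candidate. For a set $E$ of eliminated candidates, let $D=E\cap\mathcal C_0$, and let $e$ be the number of clocks in $E$ minus $|D|$. The profile $P^*$ has three parts.

*Offset ballots.* Suppose that the clocks in $E$ are $0,\dots,\sigma$, taking $\sigma=0$ if there are none. Give helpers offset 0, and give a core candidate $c$ the offset
$$-f_\sigma(c)+10\Delta(1-2e)-3\Delta\,\mathbf 1[c\in B_\sigma]-3\Delta\,\mathbf 1[c^*\in E].$$
By telescoping over the clocks, every offset has the form $w_c+\sum_{c'\in E}w_{c',c}$, with integers $|w_c|\le2m\Delta$ and $|w_{c',c}|\le24\Delta$.

For all distinct $c',c\ne\bot$, add $24\Delta+w_{c',c}$ ballots $c'\succ c\succ\bot$. Then add ballots $c\succ\bot$ until exactly $50m\Delta+w_c$ ballots of this part start with $c$. This uses at most $52m^2\Delta$ ballots. They give every active $c\ne\bot$ its offset plus the common amount $50m\Delta+24\Delta|E|$.

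*Steering ballots.* When $e=0$, designate one helper:

- $z$, if the program halts at $D$ with output 0;
- the first active reserve, if it halts with output 1;
- the trigger of $\pi(D)$, if the next step is free and this trigger is active;
- clock $|D|$ otherwise.

Nobody is designated when $e\ne0$. We want the designated helper to get one vote fewer than the other active non-sink candidates, who should all get the same number.

List a set $E'$ in any order, and take the ballot $E'\succ c\succ\bot$ minus the ballot $E'\succ\bot$. This difference gives an active $c$ one vote exactly when $E'\subseteq E$, and affects no other non-sink candidate. By Möbius inversion, an integer combination of such differences realizes any integer function of $(c,E)$.

To remove negative multiplicities, add copies of the profile consisting of all sequences of distinct non-sink candidates followed by $\bot$. By symmetry, this adds the same amount to all active non-sink candidates. The number of steering ballots is bounded in terms of $m$ alone.

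*Ballast.* For suitable $\kappa(m)$, we have $n>20m$, and the number $N_1$ of ballots so far, including $P$, is less than $n/10$. Put $\Lambda=\lfloor4n/(5m)\rfloor$. Add $\Lambda$ ballots $c\succ z\succ\bot$ for each reserve $c$, and $\Lambda$ ballots $c\succ\bot$ for each other $c\neq\bot$.

All remaining ballots start with $\bot$. They number at least $n/5+\Lambda-N_1>\Lambda+N_1$. Hence $\bot$ outscores every candidate except possibly $z$, and it survives all the eliminations below.

*The count.* We argue by induction, ignoring the amount common to all active non-sink candidates.

If $e=0$, every core candidate has score at least $-2\Delta+10\Delta-6\Delta>0$. The designated helper has score $-1$ and the other helpers have at least $0$. So the designated helper is eliminated.

If $e=1$, then $\sigma=|D|$ and the helpers have score 0. Candidate $\pi(D)$ in a free step, and the active members of $B_\sigma$ in a contest, have score at most $-12\Delta$. All other core candidates have at least $-11\Delta$. The members of a contest have equal offsets. So IRV eliminates the same core candidate as the program.

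On output 0, the target is eliminated. On output 1, the reserves are eliminated one by one. The target then holds at least $2m\Lambda/3\ge8n/15-2m/3>n/2$ votes and wins. ∎

### 4.4 Definition of the Hard Profiles

**Addresses.** Let $s$ be the power of two in $(m/40,m/20]$. The core contains a *pool* of $s$ candidates, identified with $[s]$. Groups are indexed by *addresses* $u\in[s]^q$, so that $K=s^q$. Every ballot of group $u$ begins with the entries of $u$, skipping repetitions. A group is *exposed* once all these entries are eliminated.

Suppose that $d\le s/2$ pool candidates are eliminated, whichever they are. Then a fraction $\theta=(d/s)^q\le2^{-q}$ of the groups is exposed, and each active pool candidate has score
$$\frac Ns\sum_{i=0}^{q-1}\Big(\frac ds\Big)^i.\tag{2}$$
This starts at $N/s$ and grows by at most $4N/s^2$ with each pool elimination. In our programs, $d$ depends only on the step number. Thus (2) is a valid forecast on the pool for
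$$\Delta=\lceil10^4N/m^2\rceil .$$

**Parameters.** Assume $r\le c_0m/(\log m)^2$, for a small absolute constant $c_0$. Set $q=\lceil2\log m\rceil$ and $T=8r$. Let $b-1$ be the largest power of two not exceeding $m/(30000\,r(\log m)^2)$. If $c_0$ is small enough, then $\log b\ge4/\varepsilon$.

A *pointer* is an element $(u,k,j)$ of $\mathcal P=[s]^q\times[b-1]^2$, identified with a bit string. Put $w=1+\log|\mathcal P|$. For large $m$, we have $(\log m)^2\le w\le4(\log m)^2$.

The positions of a word are the triples $(i,a,k)\in[T]\times[8w]\times[b-1]$, so that $L=8wT(b-1)=\Omega(m)$. We use threshold tests. A table then consists of one string $y_{i,p}\in\{0,1\}^{8w}$ for each $i\in[T]$ and $p=(u,k,j)\in\mathcal P$. Bit $a$ of this string is the cell of group $u$ and column $((i,a,k),j)$.

**The function.** Fix a $w\times8w$ matrix $\Gamma$ over $\mathbb F_2$ in which every nontrivial combination of rows has weight greater than $2w$. It exists because, by Hoeffding's inequality, a random matrix fails with probability at most $2^we^{-w}<1$. If at most $2w$ bits of a string are fixed and the others are uniform, then its image under $\Gamma$ is uniform.

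Fix $p_1\in\mathcal P$. Define pointers $p_{i+1}$, bits $o_i$, and the function $F$ by
$$(p_{i+1},o_i)=\Gamma y_{i,p_i},\qquad F(y)=o_1\oplus\dots\oplus o_T .$$

**Candidates.** For each *phase* $i\in[T]$, the core contains:

- two *gates* for each of the $q\log s$ bits of an address, one for each value of the bit;
- $8w$ *blocks*, each with its own candidates $\alpha_1,\dots,\alpha_{b-1},\beta_1,\dots,\beta_{b-1}$;
- two *registers* for each block.

In total, $|\mathcal C_0|\le s+34Tw(b-1)\le m/10$.

**Ballots.** A voter of group $u$ with word $x$ lists her address first. Then, for each phase in turn, she lists the gates matching the bits of $u$, followed by the blocks of that phase in order. She ends with $\bot$.

Within block $a$ of phase $i$, she ranks $\alpha_1\succ\dots\succ\alpha_{b-1}$ and inserts each $\beta_k$ so that
$$\beta_k\succ\alpha_j\iff x_{(i,a,k)}\le j.$$
Candidates $\beta_k$ in the same gap are ordered by index. For example, with $b=3$, the letters $(3,1)$ give $\beta_2\succ\alpha_1\succ\alpha_2\succ\beta_1$.

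We also add $g$ fixed ballots $\beta_k\succ\bot$ for each $\beta_k$, and $2gj/b$ fixed ballots $\alpha_j\succ\bot$ for each $\alpha_j$. There are at most $N$ fixed ballots.

**The program.** In phase $i$, with $p_i=(u,k,j)$, the program acts as follows. All steps are free except the contests.

1. Eliminate exactly $q$ pool candidates, including all active entries of $u$.
2. Eliminate the gates of phase $i$ that match $u$.
3. For each block of the phase in order:
   - eliminate all its members except $\alpha_j$ and $\beta_k$;
   - hold a contest on the block;
   - record the result by eliminating one of the two registers;
   - eliminate the survivor of the contest.
4. Eliminate the remaining gates of phase $i$.

At a contest, all earlier blocks and all gates of earlier phases are gone. Every group other than $u$ is held by a pool candidate or by a gate of phase $i$. Group $u$ votes for $\alpha_j$ or $\beta_k$. In block $a$, writing $Z=Z_{u,((i,a,k),j)}$, the two scores are
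$$\beta_k:\ g+gj/b+Z,\qquad\qquad \alpha_j:\ g+gj/b-Z .$$
If the input encodes $y$, then $\beta_k$ loses exactly when bit $a$ of $y_{i,p_i}$ is 1, and $\alpha_j$ loses otherwise. The eliminated registers therefore determine $p_{i+1}$ and $o_i$. So each instruction is a function of the state, and the program can halt with output $F(y)$ after phase $T$.

The program eliminates $Tq\le s/2$ pool candidates. Core candidates outside the pool always have score at most $2^{-q}N+2g\le\Delta$. With forecast 0 for them, the profile is regular.

**The reduction.** Given a large $n$, let $g$ be the largest multiple of $|\mathcal X|$ with $N\le n/10^7$. Then $N=\Omega(n)$, and Lemma 2 applies with $N_0\le 2N$. All ballots other than those of the $N$ word holders are fixed, so the authority can simulate them. An IRV protocol thus yields a protocol for $F$ as in Lemma 1, with no increase in rounds, cost or error.

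### 4.5 Proof of the Lower Bound

**Lemma 3.** *There is a distribution on tables under which every $r$-round algorithm reading at most $\varepsilon KLb$ cells outputs $F(y)$ with probability at most $5/8$.*

*Proof.* Choose independent uniform permutations $\pi_1,\dots,\pi_T$ of $\mathcal P$ and independent uniform bits $o_{i,p}$. Let $y_{i,p}$ be a uniform preimage of $(\pi_i(p),o_{i,p})$ under $\Gamma$. Call $(i,p)$ a *node* of *layer* $i$. To *open* the node is to learn $(\pi_i(p),o_{i,p})$. The nodes $(i,p_i)$ form the *path*.

Any $2w$ bits of $y_{i,p}$ are uniform and independent of $\Gamma y_{i,p}$. We can therefore simulate the algorithm by answering with random bits until more than $2w$ bits of a string have been requested. At that point we open the node and sample the rest of the string conditionally. The simulation takes $r$ rounds. Since $KLb\le16wT|\mathcal P|$, it opens at most $8\varepsilon T|\mathcal P|=T|\mathcal P|/32$ nodes.

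Whenever a batch would leave more than half of a layer open, let it open the whole layer. The total is then at most $T|\mathcal P|/16$. At the start of each round, every layer is either fully open or at least half unopened.

Fix the information available at the start of a round. The permutations are independent uniform completions of their known values. The first unopened node of the path is known. We claim that any other unopened node $(i,p)$ is on the path with probability at most $2/|\mathcal P|$.

Follow known values backward from $(i,p)$ to a node $(i',p')$ with no known predecessor. Then $(i,p)$ is on the path exactly when $p'=p_{i'}$. If $i'=1$, this is impossible, since $(i,p)$ would be the first unopened node of the path. If $i'>1$, at least half of layer $i'-1$ is unopened. Even given $\pi_1,\dots,\pi_{i'-2}$, the event $\pi_{i'-1}(p_{i'-1})=p'$ then has probability at most $2/|\mathcal P|$. This proves the claim.

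The expected number of opened nodes on the path is thus at most $r+T/8=T/4$. By Markov's inequality, the whole path is opened with probability at most $1/4$. Otherwise some $o_i$ is unseen, and $F(y)$ is uniform given the permutations and all that the algorithm saw. The success probability is at most $\frac14+\frac34\cdot\frac12=\frac58$. ∎

If a randomized $r$-round protocol for IRV had cost at most (1), Lemma 1 with $\delta_0=1/3$ and $\delta=1/100$ would contradict Lemma 3. Since $N=\Omega(n)$ and $L=\Omega(m)$, we get $\mathsf R_r=\Omega(nm\log b)$. For $r\le m/(\log m)^3$, we also have $m/(r(\log m)^2)\ge(m/r)^{1/3}$. Together with Section 4.1, this proves our main result.

**Theorem 1.** *There is a constant $c_0>0$ such that, for large electorates and $1\le r\le c_0m/(\log m)^2$,*
$$\mathsf R_r(n,m)=\Omega\Big(nm\log\frac{m}{r(\log m)^2}\Big),\qquad \mathsf D_r(n,m)=O\Big(nm\log\frac mr\Big).$$
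*In particular, for $1\le r\le m/(\log m)^3$, the deterministic and randomized $r$-round communication complexities of IRV are both $\Theta(nm\log(m/r))$.*

### 4.6 The Role of Tie-Breaking

In the proof of Lemma 2, the lowest score is unique until $z$ is eliminated or holds a majority. All our lower bounds therefore hold under any tie-breaking rule, and even for deciding whether one given candidate wins. The upper bound holds whenever ties can be broken from the current and earlier tallies.

## 5 Related Settings

### 5.1 Nearly Linear Numbers of Rounds

Section 4 reads pointers one bit at a time, which limits it to $O(m/(\log m)^2)$ rounds. For deterministic protocols we can go further, by holding contests among many candidates.

**Profiles.** Fix $\eta\in(0,1)$ and an integer $L$ with $2\le L\le m^{1-\eta}$. Set
$$b=\Big\lfloor\frac m{20L}\Big\rfloor,\qquad q=\lceil2\log L\rceil,\qquad k=\Big\lceil\frac{2(q+3)}\eta\Big\rceil,\qquad T=\Big\lfloor\frac b{8k}\Big\rfloor .$$
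For large $m$, we have $T\ge1$ and $\log b\ge4/\varepsilon$.

The core consists of the pool and $L$ blocks, each with $b$ candidates indexed by $[b]$. A voter lists her address, then candidate $x_\ell$ of block $\ell$ for $\ell=1,\dots,L$, and then $\bot$. We use equality tests, so cell $(u,\ell,j)$ concerns candidate $j$ of block $\ell$.

**Decoder.** Let $U=\{j: b/2<j<b\}$. We need a map $\mathrm{dec}$ from subsets of $U$ to $[s]^q\cup\{\text{stop}\}$, with $\mathrm{dec}(\emptyset)\neq\text{stop}$, that has the following property:

$(*)$ For all disjoint $I,V\subseteq U$ with $|V|\ge b/5$, every value equals $\mathrm{dec}(I\cup J)$ for some $k$-element set $J\subseteq V$.

A random map works. There are at least $(b/5k)^k\ge m^{\eta k/2}\ge m^{q+3}$ sets $J$ and at most $m^q$ values. A given choice of $I$, $V$ and value therefore fails with probability at most $e^{-m^3}$. There are at most $4^mm^q$ such choices.

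**The program.** The blocks are processed in order. Let $I$ be the set of eliminated indices in $U$ of the current block. A *jump* halts with output 1 if $\mathrm{dec}(I)=\text{stop}$. Otherwise it eliminates $q$ pool candidates, including all active entries of $\mathrm{dec}(I)$.

A *phase* is a jump followed by $k$ contests on candidates $1,\dots,b-1$ of the current block. For each block, the program performs $T$ phases and one more jump, and then eliminates the rest of the block by free steps. After the last block it outputs 0. It eliminates at most $L(T+1)q\le Lb/8\le s/2$ pool candidates.

For block $\ell$, use the forecast $\theta Ne_{\ell-1}/b^2$. Here $\theta$ is the exposed fraction, $e_{\ell-1}$ counts the eliminated members of block $\ell-1$, and $e_0=b$. This forecast is exact when $h=0$, so on near-balanced inputs it errs by at most $\sqrt g\le\Delta$ for large $g$. A block step changes it by at most $2^{-q}N/b^2$, and a pool step by at most $q2^{1-q}N/(sb)$. Both are at most $\Delta$, because $2^q\ge L^2$ and $Lb\ge m/40$.

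In a contest on block $\ell$, candidate $j$ has score $\theta N/b+Z_{S,(\ell,j)}$, where $S\neq\emptyset$ is the set of exposed groups. Suppose that the input encodes $y$. Call an active candidate $j$ *marked* if $y_{u,\ell,j}=1$ for some $u\in S$. The contest eliminates the marked candidate of largest index. If none is marked, it eliminates the active candidate of smallest index. That index is at most $Tk\le b/8$, so it lies outside $U$.

The profile is therefore regular, and the output is a function $F(y)$ of the table alone. The reduction of Section 4.4 applies.

**The adversary.** Consider a deterministic algorithm that reads at most $\varepsilon KLb$ cells. Call a block *saturated* once more than $Kb/32$ of its cells have been requested. At most $L/8$ blocks are ever saturated. Call a group $u$ *light* for block $\ell$ if at most $b/8$ cells $(u,\ell,\cdot)$ have been requested. In an unsaturated block, at least $3K/4$ groups are light.

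The adversary keeps a table $y$ consistent with its answers, a block $\ell$, a phase $i$ of that block, and a group $u$. It maintains three conditions between rounds:

1. The run on $y$ reaches the contests of this phase, and by then every candidate with a cell equal to 1 has been eliminated.
2. Group $u$ is exposed at that point, but was not exposed at any earlier contest of block $\ell$.
3. Group $u$ is light for block $\ell$.

Initially $y=0$, $\ell=i=1$ and $u=\mathrm{dec}(\emptyset)$.

By condition 1, no candidate is marked in the rest of the run. All later jumps thus decode the current set $I$ or the empty set, and $F(y)=0$.

On the other hand, at least $b/2-1-b/8-b/8\ge b/5$ indices $j\in U$ are active at this point and have $(u,\ell,j)$ unread. Choose any $k$ of them and set those cells to 1. By condition 2, the earlier part of the run is unchanged. The next $k$ contests eliminate exactly these candidates. By $(*)$, the adversary can give the following jump any value, including stop. So both outputs remain possible while the conditions hold.

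When a batch is requested, the adversary first chooses its next position, taking the new requests into account.

- If $i<T$ and block $\ell$ is unsaturated, it moves to phase $i+1$. It picks a light group $u'$ that is not exposed in phase $i$. One exists because at most $2^{-q}K\le K/4$ groups are exposed.
- Otherwise it moves to phase 1 of the next unsaturated block, and picks a group $u'$ that is light for that block.

It then sets $k$ cells that were unread before this batch, as above, so that the next jump exposes $u'$. It answers the batch according to the new table. The three conditions hold again.

The adversary fails only when no later unsaturated block exists. By then it has spent $T$ rounds in every block that is still unsaturated. The algorithm thus needs at least $7TL/8=\Omega(\eta m/\log L)$ rounds. The deterministic part of Lemma 1, with $\log b=\Omega(\eta\log m)$, gives the following theorem.

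**Theorem 2.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for large electorates and every integer $2\le L\le m^{1-\eta}$,*
$$r\le\frac{c_\eta\,m}{\log L}\quad\Longrightarrow\quad \mathsf D_r(n,m)\ge c_\eta\,nL\log m .$$
*In particular, for every fixed $A>0$, deterministic protocols of cost $O(n(\log m)^A)$ need $\Omega(m/\log\log m)$ rounds in large electorates.*

The last statement follows by taking $L=\lceil(\log m)^A\rceil$.

### 5.2 STV

Consider STV with $k$ seats and the Droop quota $Q=\lfloor n/(k+1)\rfloor+1$. A candidate reaching $Q$ is elected, and only its surplus is transferred. We assume that the surplus is allocated deterministically from the information revealed by the count. Each step removes one candidate and needs only the voters' top active choices, so Protocol 1 applies.

For the lower bounds, take $k-1$ special candidates. Each is ranked first by exactly $Q$ fixed voters, and all other voters rank the special candidates last. They are elected with no surplus.

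There remain $n-(k-1)Q\le2Q-1$ voters, which is $\Omega(n)$ for fixed $k$. A candidate reaching the quota holds a strict majority of these voters. The last seat therefore goes to their IRV winner.

**Theorem 3.** *For each fixed $k$, Theorems 1 and 2 hold for $k$-seat STV with the Droop quota, with constants depending on $k$.*

## 6 Discussion

The low communication complexity of IRV depends on a nearly linear number of rounds. With $m^{1-\eta}$ rounds, its worst-case cost in large electorates is $\Theta(nm\log m)$, the same order as for Borda or Copeland. The availability requirement of the Conitzer–Sandholm protocol is thus largely a property of the rule itself.

Our lower bounds have two limitations. They use nearly tied profiles, so they leave room for few-round protocols that work well on typical elections. They also need very large electorates: our $n_0(m)$ is at least exponential in $m$, and we have not optimized the constants. The fooling set of de Panafieu et al. [2026] likewise uses at least $m!$ voters. It would be interesting to prove Theorem 1 for $n$ polynomial in $m$.

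We have not determined the tradeoff for all $r$ between $m/(\log m)^3$ and $m$. The main open question in this range is whether some protocol uses both $o(m)$ rounds and polylogarithmically many bits per voter.

## References

- M. Ayadi, N. Ben Amor, J. Lang, D. Peters. Single transferable vote: Incomplete knowledge and communication issues. *AAMAS*, 2019.
- J. Bartholdi, J. Orlin. Single transferable vote resists strategic voting. *Social Choice and Welfare*, 1991.
- G. Chen, Y. Cheng, A. Wang. Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456, 2026.
- B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, R. Smolensky. The bit extraction problem or $t$-resilient functions. *FOCS*, 1985.
- V. Conitzer, T. Sandholm. Communication complexity of common voting rules. *EC*, 2005.
- T. Csar, M. Lackner, R. Pichler, E. Sallinger. Winner determination in huge elections with MapReduce. *AAAI*, 2017.
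- É. de Panafieu, F. Durand, J. Lang. The communication complexity of instant-runoff voting. arXiv:2605.23743, 2026.
- J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 1978.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
- K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- C. Papadimitriou, M. Sipser. Communication complexity. *Journal of Computer and System Sciences*, 1984.
- R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.
- D. Saari. A dictionary for voting paradoxes. *Journal of Economic Theory*, 1989.

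## A Proof of Lemma 1

We define a distribution of inputs for each table. We then show that the transcript depends, up to a small error, only on certain *closed* cells, and that a cheap protocol closes few cells.

We first choose a large integer $M$, and then let $g\to\infty$. Terms $O(1/M)$ have constants depending only on $K,L,b,r$. All other asymptotic terms refer to $g\to\infty$ with $M$ fixed, and are uniform over protocols.

### A.1 Encoding a Table

Let $\mathcal H$ be the lattice of vectors in $\mathbb Z^{\mathcal X}$ with sum zero. For a column $\gamma=(\ell,j)$, a *$\gamma$-pair* is a pair of words $(x,x')$ that agree before position $\ell$ and satisfy $x_\ell=j<x'_\ell$. Let $d=\mathbf 1_x-\mathbf 1_{x'}\in\mathcal H$. For either family of tests,
$$\langle d,\varphi_\gamma\rangle=1,\qquad\langle d,\varphi_{\gamma'}\rangle=0\quad\text{for }\gamma'<\gamma.\tag{3}$$
By (3), the tests define a surjection $\mathcal H\to\mathbb Z^C$. It splits, so the tests extend to a system of integer coordinates $\mathcal H\cong\mathbb Z^{|\mathcal X|-1}$. Write $Z_{u,\gamma}$, for $1\le\gamma<|\mathcal X|$, for the coordinates of $h_u$.

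For a table $y$, define a distribution $\nu_y$ on deviations by drawing the coordinates independently:
$$Z_{u,\gamma}=\big(\text{a uniform integer in }[M^\gamma,2M^\gamma)\big)-3KM^\gamma y_{u,\gamma},$$
with $y_{u,\gamma}=0$ for $\gamma>C$. For nonempty $S$, the sum $Z_{S,\gamma}$ has the required sign, and $M^\gamma\le|Z_{S,\gamma}|\le3K^2M^\gamma$. For $M>3K^2$, these deviations therefore encode $y$. They form a finite set independent of $g$, so the inputs are near-balanced for large $g$.

Suppose that $y'$ is obtained from $y$ by changing cell $(u,\gamma)$ from 0 to 1. Let $d$ be the vector of *any* $\gamma$-pair, placed in group $u$. Then
$$\nu_y\text{ translated by }-3KM^\gamma d\text{ is within total variation }O(1/M)\text{ of }\nu_{y'}.\tag{4}$$
Indeed, by (3), earlier coordinates are unchanged and coordinate $\gamma$ gets exactly the right law. Each later coordinate moves by at most a constant times $M^\gamma$, and is uniform on at least $M^{\gamma+1}$ consecutive integers.

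Let $\lambda$ be the uniform distribution on all inputs. Let $\mathbb P_h$ be $\lambda$ conditioned on deviation $h$, and let $\mathbb P_y$ be the mixture of the $\mathbb P_h$ under $\nu_y$. For fixed $h$ and $h'$, the multinomial formula gives
$$\lambda(h)\ge g^{-O(1)},\qquad\lambda(h')/\lambda(h)\to1.\tag{5}$$

### A.2 Only Closed Cells Affect the Transcript

Fix the coins of the protocol. Let $\tau$ be a transcript of the first $i<r$ rounds. The inputs producing $\tau$ form a product set $\prod_vA_v$.

Let $W(\tau,u,x,x')$ be the set of voters $v$ of group $u$ such that $x,x'\in A_v$ and $v$ would send the same message on $x$ and $x'$ in round $i+1$. Cell $(u,\gamma)$ is *closed* at $\tau$ if $|W(\tau,u,x,x')|<\sqrt g$ for every $\gamma$-pair. Let $Q(\tau)$ be the set of closed cells. As $\tau$ is extended, the sets $W$ shrink, so $Q(\tau)$ grows. Below, $\tau'$ denotes an $(i+1)$-round transcript and $\tau$ its prefix.

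**Moving one voter.** Fix $h$, $u$ and a pair $(x,x')$, with vector $d$ placed in group $u$. We claim that
$$\sum_{\tau':\,|W(\tau,u,x,x')|\ge\sqrt g}\big|\mathbb P_h(\tau')-\mathbb P_{h+d}(\tau')\big|=o(1).\tag{6}$$

For each $\tau$ in this sum, partition $\prod_vA_v$ into *cubes*. Two inputs lie in the same cube if they differ only by switching between $x$ and $x'$ at voters of $W$. The transcript $\tau'$ is constant on each cube. The dimension $k$ of a cube is the number of voters of $W$ holding $x$ or $x'$. Its numbers of inputs with deviations $h$ and $h+d$ are $\binom ka$ and $\binom k{a+1}$ for some integer $a$, where out-of-range binomials are zero.

Call an input *typical* if $k\ge g^{1/3}$ and the number of voters of $W$ holding $x$ is within $k^{2/3}$ of $k/2$. If any input counted by the two binomials is typical, their ratio is $1+o(1)$.

Under $\lambda$ conditioned on $\tau$, the voters are independent and uniform on their sets $A_v$. Each voter of $W$ holds $x$ and $x'$ with equal probabilities, each at least $1/|\mathcal X|$. By Hoeffding's inequality, atypical inputs have conditional probability at most $\exp(-g^{\Omega(1)})$. Summing over all cubes gives
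$$\sum_{\tau'}|\lambda(\tau',h)-\lambda(\tau',h+d)|\le o(1)\,\lambda(h)+\exp(-g^{\Omega(1)}),$$
with the same range of summation as in (6). Dividing by $\lambda(h)$ and using (5) proves (6).

**Changing cells.** Suppose that $y$ and $y'$ differ only at $(u,\gamma)$. For each $\gamma$-pair, apply (6) along $3KM^\gamma$ successive translations, and then apply (4). Summing over the $\gamma$-pairs, the $\ell_1$ distance between $\mathbb P_y$ and $\mathbb P_{y'}$ on the transcripts with $(u,\gamma)\notin Q(\tau)$ is $O(1/M)+o(1)$. Changing one cell at a time, we obtain for all tables $y,y'$
$$\sum_{\tau':\,y=y'\text{ on }Q(\tau)}\big|\mathbb P_y(\tau')-\mathbb P_{y'}(\tau')\big|=O(1/M)+o(1).\tag{7}$$

### A.3 Few Cells Are Closed

Fix $h$ in the support of some $\nu_y$. Consider a complete transcript $\tau'$ whose $(r-1)$-round prefix $\tau$ has $|Q(\tau)|>\varepsilon KLb$. Let $\prod_vA'_v$ be the set of inputs producing $\tau'$. Call a voter *exceptional* if she belongs to some set $W(\tau,u,x,x')$ of size less than $\sqrt g$. There are $O(\sqrt g)$ such voters.

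Suppose that a non-exceptional voter $v$ of group $u$ holds $x$, and that $(u,\ell,x_\ell)\in Q(\tau)$. Then $x_\ell$ is the *largest* letter at position $\ell$ among the words of $A'_v$ that agree with $x$ before $\ell$. Otherwise $A'_v$ would contain a pair for this closed cell, and $v$ would be exceptional. So $x_\ell$ can be recovered from the transcript and the earlier letters of $x$.

In an input with deviation $h$, each closed cell $(u,\ell,j)$ corresponds to at least $g/b-O(1)$ voters of group $u$ with $x_\ell=j$. Hence at least $\varepsilon NL-O(\sqrt g)$ of the $NL$ letters are recoverable. The input is determined by the transcript, the set of recoverable positions, and the other letters.

Complete transcripts form a prefix-free set, so by (1) there are at most $b^{\varepsilon NL/2}$ of them. There are $2^{NL}\le b^{\varepsilon NL/4}$ sets of positions. The inputs with deviation $h$ that close too many cells therefore have $\lambda$-probability at most
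$$b^{-\varepsilon NL/4+O(\sqrt g)}.$$
By (5), this is $o(\lambda(h))$. So under every $\mathbb P_y$, more than $\varepsilon KLb$ cells are closed with probability $o(1)$.

### A.4 The Query Algorithm

The algorithm draws the coins of the protocol and builds a transcript round by round. Holding $\tau$, it reads the unread cells of $Q(\tau)$ in one batch. Let $\hat y(\tau)$ equal $y$ on $Q(\tau)$ and 0 elsewhere. The algorithm samples the next round from $\mathbb P_{\hat y(\tau)}(\cdot\mid\tau)$, or takes any valid continuation if this is undefined. After $r$ rounds it returns the output of the protocol.

The number of tables depends only on $K,L,b$. Summing (7) over $y'$ therefore gives
$$\sum_{\tau'}\big|\mathbb P_y(\tau')-\mathbb P_{\hat y(\tau)}(\tau')\big|\le\zeta,\qquad\text{where }\zeta=O(1/M)+o(1).$$
The same bound holds for the marginals on $\tau$. By the triangle inequality,
$$\sum_\tau\mathbb P_y(\tau)\,\big\|\mathbb P_y(\cdot\mid\tau)-\mathbb P_{\hat y(\tau)}(\cdot\mid\tau)\big\|_1\le2\zeta .$$
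Coupling round by round, the simulated transcript is within total variation $r\zeta$ of the true transcript under $\mathbb P_y$.

Finally, let the algorithm give up before any batch that would exceed $\varepsilon KLb$ cells in total. By Section A.3, its error on every table is at most $\delta_0+r\zeta+o(1)$. This is at most $\delta_0+\delta$ once $M$, and then $g$, are large enough.

If the protocol never errs, take $\delta<2^{-KC}$. By a union bound over the $2^{KC}$ tables, some fixed choice of the algorithm's randomness is correct on all of them. ∎
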